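\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}

\title{Regression-Based Iterative Proportional Fitting Can Diverge
Even When the Policy Class Contains the Schr\"odinger Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Take a Markov chain with $T$ steps whose kernels are to be tilted so
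that its last state has a prescribed law. Schr\"odinger bridge samplers do this
with a least squares version of iterative proportional fitting. We show that
the convergence guarantee of the exact algorithm does not extend to this
version, even if the regression classes contain the optimal policy. We work with
exact density ratios, finite-dimensional log-linear classes (bounded, or
quadratic in Gaussian models) and, unless stated otherwise, infinitely many
particles. Near the bridge, the scheme is governed by a cyclic product of $T+1$
orthogonal projections. This identifies the closure of the set of possible
eigenvalues and gives the sharp worst-case local growth factor
$1+\cos^{T+1}(\uppi/(T+1))$. It also gives a sufficient condition, with a sharp
threshold, for local convergence under damping. For every $T\geq2$, Gaussian
examples in $\R^3$ diverge at rates arbitrarily close to this factor. Damping
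does not restore convergence, and the divergence persists in expectation for
large finite numbers of particles. In an example with $T=2$, no linear
combination of the updates moves the terminal marginal. For $T=1$ the scheme
converges locally. Yet, with a Langevin kernel and diagonal Gaussian policies,
there are Gaussian targets for which it starts arbitrarily close to the bridge
and shrinks a variance by an arbitrarily large factor.
\end{abstract}
{\bf Keywords:} Approximate dynamic programming; Bargmann invariants; iterative
proportional fitting; products of projections; Schr\"odinger bridge; sequential
Monte Carlo samplers.

\section{Introduction}\label{sec:intro}
\subsection{Outline and literature review}
Let $\Q$ be the law of a Markov chain $X_{0:T}$ started from $\pi_0$, and let
$\pi$ be a target distribution. The Schr\"odinger bridge $\Sb$ minimizes
$\KL(\cdot|\Q)$ among path measures with initial law $\pi_0$ and terminal law
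$\pi$. \citet{bernton2019} proposed to use approximations of $\Sb$ as proposals
within sequential Monte Carlo (SMC). Their starting point is iterative
proportional fitting (IPF), and their Proposition 2.1 shows that
$\lceil\KL(\Sb|\Q)/\varepsilon\rceil$ exact iterations bring the marginal errors
below $\varepsilon$. Their Algorithm 1, called approximate IPF, replaces each
iteration by $T$ least squares regressions, following the controlled SMC method
of \citet{heng2020}. They leave open its behavior as the numbers of particles
and iterations grow, and single out the case of regression classes that do not
contain the optimal policy.

Much is now known about exact IPF. Its convergence in general spaces was studied
by \citet{ruschendorf1995}, and rates were obtained by \citet{leger2021},
\citet{ghosal2022} and \citet{wang2026}, among others. \citet{eckstein2025} prove
linear convergence for constraints defined by linear function spaces, with exact
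Kullback--Leibler projections. Damped iterations were analyzed by
\citet{karimi2024}. Recently, \citet{koshizuka2026} chose the damping through a
trust region in order to stabilize Schr\"odinger bridge samplers; their
convergence analysis assumes exact steps. On the regression side,
\citet{heng2020} treat a fixed target on path space, and \citet{lefay2025}
analyze a least squares iteration that corresponds to one step with a kernel
that ignores its starting point. To our knowledge, it was not known whether
approximate IPF converges even in the favorable case where the classes contain
the optimal policy.

We show here that it need not converge, and we find the worst possible rate at
which it can leave the bridge. The instability is not caused by Monte Carlo error
or by steps that are too long. The regressions can reverse the direction of the
update.

The remainder of Section \ref{sec:intro} defines the algorithm and summarizes the
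results. Section \ref{sec:local} studies the algorithm near the bridge. Section
\ref{sec:lqg} gives Gaussian examples whose whole trajectory can be computed, and
Section \ref{sec:langevin} treats Langevin dynamics with diagonal Gaussian
policies. Section \ref{sec:connections} describes related problems and Section
\ref{sec:discussion} discusses the scope of the results. All proofs are in the
appendices.

\subsection{Notation}
We write $[n:m]=\{n,\dots,m\}$, and $M(f)(x)=\int f(y)M(x,\mathrm{d}y)$ for a
Markov kernel $M$. Distributions on $\R^d$ are identified with their densities.
The upright symbol $\uppi$ is the number $3.14\ldots$, the vectors
$e_1,\dots,e_d$ form the standard basis, and $I$ is the identity. We use
$|\cdot|$ for Euclidean and $L^2$ norms and $\|\cdot\|$ for operator norms.
Complex inner products are linear in the second argument. Logarithms of policies
and regression responses are always taken modulo additive constants.

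\subsection{Problem formulation and approximate IPF}
The kernels $M_1,\dots,M_T$ of $\Q$ are assumed to have positive densities on
$\R^d$. A \emph{policy} $\psi=(\psi_1,\dots,\psi_T)$ is a collection of positive
functions with $M_t(\psi_t)<\infty$. It defines a chain $\Q^\psi$ with initial
law $\pi_0$, marginals $q_t^\psi$ and kernels
\[
M_t^\psi(x,\mathrm{d}y)=\frac{M_t(x,\mathrm{d}y)\psi_t(y)}{M_t(\psi_t)(x)}.
\]
We consider problems in which the bridge exists and equals $\Q^{\psi^\star}$ for
an \emph{optimal policy} satisfying $\psi^\star_t=M_{t+1}(\psi^\star_{t+1})$. In
the examples we identify $\psi^\star$ by the following standard argument. If a
policy $\psi$ satisfies this recursion, then
$\log\mathrm{d}\Q^\psi/\mathrm{d}\Q$ is a function of $x_0$ plus a function of
$x_T$. If these are integrable under $\pi_0$ and $\pi$, then
$\KL(\mathbb{H}|\Q)-\KL(\mathbb{H}|\Q^\psi)$ is the same for all $\mathbb{H}$
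with these marginals. Hence $q^\psi_T=\pi$ implies $\Q^\psi=\Sb$.

Let $V_1,\dots,V_T$ be finite-dimensional vector spaces of functions, and let
$\Pi_t^\psi$ denote least squares projection onto $V_t$, with an intercept, under
$q_t^\psi$. Given $\psi$, define the \emph{update} $g(\psi)=(g_1,\dots,g_T)$ by
\begin{equation}\label{eq:adp}
g_T=\Pi_T^\psi\log\frac{\pi}{q_T^\psi},\qquad
g_t=\Pi_t^\psi\log M^\psi_{t+1}(e^{g_{t+1}}),\quad t\in[1:T-1].
\end{equation}
We call \emph{approximate IPF} the recursion
\begin{equation}\label{eq:aipf}
\log\psi^{(i+1)}=\log\psi^{(i)}+\gamma_i\,g(\psi^{(i)}),\qquad\gamma_i\in(0,1].
\end{equation}
It starts from $\psi^{(0)}=1$ unless stated otherwise, and $q_T^{(i)}$ denotes the
terminal marginal under $\psi^{(i)}$. For $\gamma_i=1$, this is Algorithm 1 of
\citet{bernton2019} with infinitely many particles and exact values of
$\pi/q_T^\psi$. Omitting the projections as well gives exact IPF. Smaller values
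of $\gamma_i$ give damped versions.

\begin{assumption}\label{ass}
The problem is \emph{realizable}, meaning that $\log\psi_t^\star\in V_t$ for all
$t\in[1:T]$. Moreover, either all functions in the spaces $V_t$ are bounded, or
$\Q$ and $\pi$ are nondegenerate Gaussian measures and the spaces $V_t$ consist of
polynomials of degree at most two.
\end{assumption}

We measure the error by $\KL(\pi|q_T^{(i)})$. By data processing, it is a lower
bound on the divergence between target and proposal on path space in the
resulting SMC sampler, for every choice of backward kernels.

\subsection{Outline of the results}
The main observation is that, to first order, each regression in \eqref{eq:adp}
acts as an orthogonal projection on $L^2(\Sb)$. So does the constraint that the
initial law stays fixed. A product of projections cannot lengthen a vector, but
it can turn it by more than a right angle. The update then adds to the error that
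it was meant to remove. The largest factor by which the error can grow is
\begin{equation}\label{eq:rho}
\rho_T=1+\cos^{T+1}\Big(\frac{\uppi}{T+1}\Big),\qquad
\rho_1=1,\quad\rho_2=\frac98,\quad\rho_3=\frac54,\quad\lim_{T\to\infty}\rho_T=2.
\end{equation}
More precisely, $\rho_T$ is the supremum, over problems satisfying Assumption
\ref{ass}, of the spectral radius of the undamped iteration at the bridge
(Proposition \ref{prop:spectrum}). If the angles of the projections add up to
less than $\uppi/2$, a sufficiently damped iteration converges locally, and this
threshold is sharp (Proposition \ref{prop:angles}).

The examples show that these effects are not only local. For every $T\geq2$, the
error can grow exponentially along the entire trajectory, at nearly the rate
allowed by \eqref{eq:rho} (Proposition \ref{prop:diverge}). For $T=2$, it can stay
constant under every rule that combines the updates linearly (Proposition
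\ref{prop:frozen}). For $T=1$, a nonlinear effect can take it from arbitrarily
small to arbitrarily large values (Proposition \ref{prop:collapse}). Thus there
is no $T\geq1$ for which the error of approximate IPF on realizable problems is
eventually bounded by a function of $\KL(\Sb|\Q)$, even for Gaussian problems in
$\R^3$.

\section{Approximate IPF near the Schr\"odinger bridge}\label{sec:local}
\subsection{Linearization}
Let $\mathcal{H}$ be the space of centered square integrable random variables
under $\Sb$. We identify $f\in V_t$ with the centered version of $f(X_t)$, and
write $\Pi_t$ for the orthogonal projection of $\mathcal{H}$ onto $V_t$, with
$\Pi_0=0$. Let $P_t=M_t^{\psi^\star}$ be the kernels of the bridge and
$E_t=\E_\Sb[\,\cdot\,|X_{0:t}]$. Since $V_t$ lies in the range of $E_t$, each
\[
J_t=I-E_t+\Pi_t,\qquad t\in[0:T],
\]
is an orthogonal projection. Note that $J_T=\Pi_T$ and $J_0=I-E_0$.

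Put $V=V_1\times\dots\times V_T$ and $\Delta_tf=f(X_t)-P_t(f)(X_{t-1})$. Define
linear maps $\mathcal{L}:V\to V_T$ and $R:V_T\to V$ by
\[
\mathcal{L}f=\Pi_T\sum_{t=1}^T\Delta_tf_t,\qquad
(Rg)_T=g,\quad(Rg)_t=\Pi_tP_{t+1}(Rg)_{t+1}.
\]
To first order, $R$ turns a fitted terminal discrepancy into a change of policy,
and $\mathcal{L}$ gives the fitted effect of a change of policy on the terminal
log-density. Their composition is $A=\mathcal{L}R:V_T\to V_T$.

\begin{proposition}\label{prop:linear}
Under Assumption \ref{ass}, $\psi^\star$ is a fixed point of \eqref{eq:aipf}. In
the coordinates $f=\log(\psi/\psi^\star)\in V$, one iteration with damping $\gamma$
is smooth near $0$, with Jacobian $I-\gamma R\mathcal{L}$ at $0$. Its eigenvalues
other than $1$ are the numbers $1-\gamma z$, where $z$ is a nonzero eigenvalue of
$A$. Moreover,
\begin{equation}\label{eq:product}
A=J_TJ_0J_1\cdots J_{T-1}\big|_{V_T}.
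\end{equation}
\end{proposition}

In particular, a negative eigenvalue of $A$ makes $\psi^\star$ unstable for every
constant $\gamma>0$.

\subsection{The possible eigenvalues}
A \emph{Bargmann invariant} of order $n\geq2$ is a cyclic product
$\langle w_1,w_2\rangle\langle w_2,w_3\rangle\cdots\langle w_n,w_1\rangle$, where
the $w_j$ are unit vectors in a complex Hilbert space. The set $\mathcal{B}_n$ of
these numbers was determined by \citet[Corollaries 3 and 6]{pratapsi2025} and
\citet{xu2025}, building on \citet{li2025}. It consists of the $n$-th powers of the
points in the convex hull of the $n$-th roots of unity. Thus
$\mathcal{B}_2=[0,1]$. For $n\geq3$, it is the compact convex set bounded by the
curve
\begin{equation}\label{eq:boundary}
-r_n(x)e^{\mathrm{i}x},\qquad
r_n(x)=\frac{\cos^n(\uppi/n)}{\cos^n(x/n)},\qquad|x|\leq\uppi.
\end{equation}

\begin{proposition}\label{prop:spectrum}
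Fix $T\geq1$. The set of eigenvalues of $A$, taken over all dimensions and all
problems satisfying Assumption \ref{ass}, has closure $\mathcal{B}_{T+1}$. The
supremum over these problems of the spectral radius of $I-R\mathcal{L}$ is
$\rho_T$. Both statements remain true if only Gaussian problems are allowed.
\end{proposition}

\subsection{A condition for local convergence}
For $t\in[1:T-1]$, let $\vartheta_t\in[0,\uppi/2]$ be the smallest angle such that
\[
|\Pi_tP_{t+1}g|\geq\cos\vartheta_t\,|P_{t+1}g|\qquad\text{for all }g\in V_{t+1}.
\]
Thus $\cos^2\vartheta_t$ is the worst coefficient of determination of the
linearized regression at time $t$. Define $\vartheta_0\in[0,\uppi/2]$ by
$\sin\vartheta_0=\|E_0|_{V_T}\|$. This number is at most the maximal correlation
between $X_0$ and $X_T$ under the bridge.

\begin{proposition}\label{prop:angles}
Suppose that Assumption \ref{ass} holds and that
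$\vartheta=\sum_{t=0}^{T-1}\vartheta_t<\uppi/2$. Let
$a=\cos\vartheta\prod_{t=0}^{T-1}\cos\vartheta_t$.
\begin{enumerate}
\item[(i)] Fix a constant damping $\gamma\in(0,a]$. If
$f^{(0)}=\log(\psi^{(0)}/\psi^\star)\in V$ is small enough, approximate IPF
converges geometrically to a fixed point at distance $O(|f^{(0)}|)$ from
$\psi^\star$.
\item[(ii)] If $T=1$, the condition $\vartheta<\uppi/2$ is automatic, any constant
$\gamma\in(0,1]$ may be used in (i), and the limit is $\psi^\star$.
\end{enumerate}
Conversely, let $\bar\vartheta_0,\dots,\bar\vartheta_{T-1}\in[0,\uppi/2)$ have sum
in $(\uppi/2,\uppi]$. Then some Gaussian problem in $\R^2$ satisfying Assumption
\ref{ass} has $\vartheta_t\leq\bar\vartheta_t$ for all $t$, and its operator $A$
has a negative eigenvalue.
\end{proposition}

Regression errors therefore add up as angles. Leaving a fraction of order
$T^{-2}$ of the variance unexplained at each time can already make the bridge
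unstable, although these fractions sum to $O(1/T)$.

\section{Example: linear quadratic Gaussian}\label{sec:lqg}
\subsection{Gaussian translations}\label{sec:translations}
Let $K_1,\dots,K_T$ be symmetric matrices with $\|K_t\|<1$, and let
\begin{equation}\label{eq:model}
\pi_0=\Nor(0,I),\qquad M_t(x,\cdot)=\Nor(K_tx,I-K_t^2),\qquad\pi=\Nor(\mu,I).
\end{equation}
Take $V_t=\{x\mapsto b^\top x:b\in U_t\}$ for subspaces $U_t\subset\R^d$. If
$\log\psi_t(x)=b_t^\top x$, then $\Q^\psi$ is the translate of $\Q$ by the path
\[
m_0=0,\qquad m_t=K_tm_{t-1}+(I-K_t^2)b_t.
\]
With $r=\mu-m_T$, we have $\log(\pi/q_T^\psi)(x)=r^\top x$ and
$\KL(\pi|q_T^\psi)=|r|^2/2$. The map $g\mapsto\log M_{t+1}^\psi(e^g)$ multiplies the
coefficient vector of a linear function by $K_{t+1}$. Since all marginals have
covariance $I$, the regression at time $t$ projects this vector orthogonally onto
$U_t$. We also denote this projection by $\Pi_t$. Approximate IPF is therefore
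exactly linear: $r^{(0)}=\mu$ and
\begin{equation}\label{eq:B}
r^{(i+1)}=(I-\gamma_iB)r^{(i)},\qquad
B=\sum_{t=1}^TK_T\cdots K_{t+1}(I-K_t^2)\,\Pi_tK_{t+1}\Pi_{t+1}\cdots K_T\Pi_T.
\end{equation}

Without the projections the sum telescopes, and exact IPF corresponds to the
positive definite matrix $B_{\mathrm{ex}}=I-K_T\cdots K_1K_1\cdots K_T$. We
parameterize the target by $\mu=B_{\mathrm{ex}}\theta$. Then
\begin{equation}\label{eq:optimal}
\log\psi_t^\star(x)=(K_{t+1}\cdots K_T\theta)^\top x,\qquad
\KL(\Sb|\Q)=\theta^\top\mu/2.
\end{equation}
The problem is realizable when $K_{t+1}\cdots K_T\theta\in U_t$ for all $t$, and in
that case $A=\Pi_TB|_{U_T}$.

\subsection{Divergence at nearly the extremal rate}
\begin{proposition}\label{prop:diverge}
Let $T\geq2$, $\rho\in(1,\rho_T)$ and $\varepsilon>0$. There is a realizable
problem of the form \eqref{eq:model} in $\R^3$, with $\KL(\Sb|\Q)\leq\varepsilon$,
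for which the following hold.
\begin{enumerate}
\item[(i)] The first iteration of exact IPF multiplies $\KL(\pi|q_T)$ by at most
$\varepsilon$.
\item[(ii)] There is $C>0$ such that, for every damping sequence, approximate IPF
satisfies
\begin{equation}\label{eq:growth}
\KL(\pi|q_T^{(i)})\geq C\prod_{j<i}\big(1+(\rho-1)\gamma_j\big)^2,\qquad i\geq0.
\end{equation}
Without damping, the right-hand side is $C\rho^{2i}$.
\item[(iii)] Suppose that each iteration computes its regressions from $N$ new
independent trajectories, using exact density ratios and deterministic
$\gamma_i$. For every large enough $N$, \eqref{eq:growth} holds for
$\E\,\KL(\pi|q_T^{(i)})$, with some $C>0$.
\end{enumerate}
\end{proposition}

In this example $U_t$ is a plane that rotates about the vector $\theta$, by an angle
$\uppi/(T+1)$ per step. Every population regression at a time $t<T$ explains at
least a fraction $\cos^2(\uppi/(T+1))$ of the variance of its response. For large
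$T$ these fits look nearly perfect, while the error in the mean eventually almost
doubles at each iteration.

\subsection{A lower bound for accelerated schemes}
One could try to handle a reversed update by a line search that allows negative
steps, by momentum, or by extrapolation. Call a \emph{span method} any rule with
$\psi^{(0)}=1$ and
\[
\log\psi^{(i+1)}\in\spn\{g(\psi^{(0)}),\dots,g(\psi^{(i)})\}\subset V.
\]
The coefficients may depend on the problem in any way.

\begin{proposition}\label{prop:frozen}
Let $T=2$. For every positive value of $\KL(\Sb|\Q)$, there is a realizable
problem of the form \eqref{eq:model} in $\R^3$ with that value on which every span
method satisfies
\[
q_T^{(i)}=q_T^{(0)},\qquad\KL(\pi|q_T^{(i)})=\tfrac{2}{15}\,\KL(\Sb|\Q),\qquad i\geq0.
\]
The terminal regression is exact and the update is nonzero at every iteration.
\end{proposition}

\section{Langevin dynamics with diagonal Gaussian policies}\label{sec:langevin}
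The classes in Section \ref{sec:lqg} were designed for the purpose. We now use the
class of the higher-dimensional experiments in \citet{bernton2019},
\begin{equation}\label{eq:diagonal}
V_t=\spn\{x\mapsto x_j,\ x\mapsto x_j^2:\ j\in[1:d]\},
\end{equation}
with no constraint on the signs of the coefficients.

\subsection{One-step bridges}
When their sequential sampler constrains every marginal, it solves a sequence of
problems with $T=1$ between neighboring distributions. Proposition
\ref{prop:angles} gives local convergence for such problems under Assumption
\ref{ass}. The next result shows that the region of convergence can be
arbitrarily small.

\begin{proposition}\label{prop:collapse}
Let $T=1$, $h>0$ and $\varepsilon\in(0,1)$. There are centered nondegenerate
Gaussian distributions $\pi_0$ and $\pi=\Nor(0,\Sigma)$ on $\R^3$ such that, with
the class \eqref{eq:diagonal} and the kernel
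\[
M_1(x,\cdot)=\Nor\big(x+\tfrac h2\nabla\log\pi(x),\,hI\big),
\]
the following hold.
\begin{enumerate}
\item[(i)] The problem is realizable, and $h\|\Sigma^{-1}\|$, $\KL(\pi|\pi_0)$ and
$\KL(\Sb|\Q)$ are all at most $\varepsilon$.
\item[(ii)] Approximate IPF is well defined for every damping sequence. If
$\sum_i\gamma_i=\infty$, then for all large $i$ the variance of the first
coordinate under $q_1^{(i)}$ is at most $\varepsilon\Sigma_{11}$, and
$\KL(\pi|q_1^{(i)})\geq1/\varepsilon$.
\end{enumerate}
\end{proposition}

Here the target is concentrated near a plane. Shrinking the first coordinate tilts
the proposal out of that plane, so that particles with a large first coordinate
have a small density ratio. The regression responds by shrinking the first
coordinate further.

\subsection{Slow annealing}
A reference process that anneals slowly is close to the bridge, which is
favorable for exact IPF. It does not ensure that approximate IPF is stable.

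\begin{proposition}\label{prop:annealing}
There are a dimension $d$, a positive definite matrix $\Sigma$ and constants
$h_0,\tau_0>0$ with the following property. Let $\mu\in\R^d$, $0<h\leq h_0$ and
$hT\geq\tau_0$. Let $\pi_t=\Nor(\lambda_t\mu,\Sigma)$ be any geometric interpolation
between $\pi_0=\Nor(0,\Sigma)$ and $\pi=\Nor(\mu,\Sigma)$. Let $M_t$ be the exact
transition, over a time $h$, of
$\mathrm{d}X_s=\frac12\nabla\log\pi_t(X_s)\mathrm{d}s+\mathrm{d}W_s$. With the
class \eqref{eq:diagonal}, the problem is realizable and $A$ has a negative
eigenvalue.
\end{proposition}

This is a local statement. The unstable direction lies in the quadratic
coefficients of the policy, which remain zero along \eqref{eq:aipf} if they start
exactly at zero. The proof gives no explicit bound on $d$.

\section{Connections with other problems}\label{sec:connections}
\subsection{Controlled SMC and variational inference}
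In controlled SMC \citep{heng2020} the target on path space is fixed, and the ideal
regression response at time $t$ is $\log(\psi_t^\star/\psi_t)$. In a realizable
problem it lies in $V_t$, so one backward pass finds the optimal policy.
Similarly, if $T=1$ and $M_1(x,\cdot)$ does not depend on $x$, then
\eqref{eq:aipf} is the least squares variational iteration of
\citet{salimans2013} and \citet{lefay2025}. Without damping, it recovers a
realizable target in one step. In IPF, by contrast, the response
$\log(\pi/q_T^\psi)$ depends on the current policy through the whole chain.
Realizability gives no control over how well it and its backward iterates are
fitted.

\subsection{Reinforcement learning}
Divergence of dynamic programming with linear classes is classical
\citep{baird1995}. That example samples states from a distribution other than the
one generated by the chain, whereas linear temporal difference learning with
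on-policy sampling converges \citep{tsitsiklis1997}. All regressions in
\eqref{eq:adp} are on-policy, and accordingly $\|A\|\leq1$. The difficulty here is
closer to the fact that a fitted value function need not give an ascent direction
unless its features are compatible with the policy \citep{sutton2000}.

\subsection{Sequential measurements}
Turning a vector by many nearby projections, with little loss of length, is a
familiar device in quantum mechanics \citep{aharonov1980}, and our rotating planes
borrow it. The description of $\mathcal{B}_n$ also comes from quantum theory. Formula
\eqref{eq:product} is what connects these facts with IPF.

\section{Discussion}\label{sec:discussion}
We have shown that the guarantee of \citet{bernton2019} for exact IPF cannot be
extended to its least squares version by assuming realizability. Under Assumption
\ref{ass}, the worst local growth factor is $\rho_T$, and the bridge is locally
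stable for all problems only when $T=1$. This supports their use of one-step
bridges, although Proposition \ref{prop:collapse} shows that even these have no
uniform region of convergence.

These are worst-case results with exact density ratios. They do not describe the
particular experiments of \citet{bernton2019}, which estimate the ratios and, in
the sequential sampler, use warm starts. Only Proposition \ref{prop:diverge}(iii)
concerns finitely many particles.

The results also depend on the loss function. Let
$\mathbb{P}=(\pi/q_T^\psi)(x_T)\,\Q^\psi$, and suppose that the next policy $\psi'$
minimizes $\KL(\mathbb{P}|\Q^{\psi'})$ over a class containing $\psi$. The usual
argument for the EM algorithm \citep{dempster1977} gives
\[
\KL(\pi|q_T^{\psi'})\leq\KL(\mathbb{P}|\Q^{\psi'})\leq\KL(\mathbb{P}|\Q^\psi)
=\KL(\pi|q_T^\psi),
\]
so the error cannot increase. Our divergence results therefore do not apply to
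importance-weighted cross-entropy fitting of the kind used by
\citet{koshizuka2026}. We do not know whether such a scheme has a rate that depends
only on $\KL(\Sb|\Q)$ for realizable problems.

\appendix
\section{Proofs}\label{app:proofs}
Several proofs use the following special case of \eqref{eq:model}. For an
orthogonal projection $W$ and $c\in(0,1)$, take
\begin{equation}\label{eq:family}
K_1=c(I-W),\qquad K_t=cI,\quad t\in[2:T].
\end{equation}
By \eqref{eq:optimal}, the problem is realizable whenever $\theta\in\bigcap_tU_t$.
By \eqref{eq:B}, as $c\uparrow1$,
\begin{equation}\label{eq:limit}
B\to W\Pi_1\cdots\Pi_T,\qquad B_{\mathrm{ex}}\to W.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
For $\psi=\psi^\star e^f$ we have
\begin{equation}\label{eq:ratio}
\frac{q_T^\psi}{\pi}(X_T)=\E_\Sb\bigg[\prod_{t=1}^T
\frac{e^{f_t(X_t)}}{P_t(e^{f_t})(X_{t-1})}\,\bigg|\,X_T\bigg].
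\end{equation}
Let $\mathcal{G}(f)\in V_T$ be the result of the terminal regression in
\eqref{eq:adp}. Let $\mathcal{R}(f,g)\in V$ be the result of the backward recursion
started from $g_T=g$. The update is $\mathcal{R}(f,\mathcal{G}(f))$.

Both maps are smooth near the origin. In the bounded case, they are compositions of
products, exponentials, logarithms and reciprocals near $1$, and conditional
expectations, all smooth in $L^\infty$, with the inversion of nonsingular Gram
matrices. In the Gaussian case, the responses are quadratic polynomials, and their
nonconstant coefficients and the Gram matrices are rational functions of $(f,g)$,
regular at the origin. Gaussian tails then justify differentiation under the
integral signs.

The derivative of the product in \eqref{eq:ratio} at $f=0$ is $\sum_t\Delta_tf_t$.
The terminal response vanishes at $f=0$, so the dependence of $\Pi_T^\psi$ on $f$
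does not contribute at first order. Likewise $\log M_t^\psi(e^0)=0$ for all $\psi$,
and the derivative of $g\mapsto\log P_t(e^g)$ at $0$ is $P_t$. Hence
\begin{equation}\label{eq:derivatives}
\mathcal{G}(0)=0,\qquad D\mathcal{G}(0)=-\mathcal{L},\qquad
\mathcal{R}(f,0)=0,\qquad D_g\mathcal{R}(0,0)=R.
\end{equation}
This gives the fixed point and the Jacobian. The operators $R\mathcal{L}$ and
$\mathcal{L}R$ have the same nonzero eigenvalues.

To prove \eqref{eq:product}, let $g\in V_T$, $(g_1,\dots,g_T)=Rg$ and $g_0=0$. Set
\begin{equation}\label{eq:Y}
Y_t=g_t(X_t)+\sum_{s>t}\Delta_sg_s,\qquad t\in[0:T].
\end{equation}
By the Markov property, $E_tY_{t+1}=P_{t+1}(g_{t+1})(X_t)$. It follows that
$\Pi_tY_{t+1}=\Pi_tE_tY_{t+1}=g_t(X_t)$, and so
\[
J_tY_{t+1}=Y_{t+1}-P_{t+1}(g_{t+1})(X_t)+g_t(X_t)=Y_t.
\]
Since $Y_T=g$ and $Ag=\Pi_TY_0=J_TY_0$, the formula follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spectrum}]
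Complexify $\mathcal{H}$, let $Ag=zg$ with $|g|=1$, and define $Y_t$ by
\eqref{eq:Y}. Then $z=\langle g,Y_0\rangle$. If some $Y_t$ vanishes, then
$z=0\in\mathcal{B}_{T+1}$. Otherwise put $w_t=Y_t/|Y_t|$. As $Y_t$ is an orthogonal
projection of $Y_{t+1}$, we have $\langle w_t,w_{t+1}\rangle=|Y_t|/|Y_{t+1}|$. These
ratios telescope, so
\begin{equation}\label{eq:cyclic}
z=\langle w_T,w_0\rangle\langle w_0,w_1\rangle\cdots\langle w_{T-1},w_T\rangle
\in\mathcal{B}_{T+1}.
\end{equation}

Conversely, write a given $z\in\mathcal{B}_{T+1}$ in the form \eqref{eq:cyclic},
with unit vectors $w_t\in\mathbb{C}^{T+1}$. Identify this space with $\R^{2T+2}$. In
\eqref{eq:family}, take $U_t=\mathbb{C}w_t$ and $\theta=0$, and let $W$ project onto
$\mathbb{C}w_0$. The real orthogonal projection onto a complex line coincides with
the complex one. By \eqref{eq:limit}, $A$ tends to multiplication by $z$ on
$\mathbb{C}w_T$. As a real operator, this limit has eigenvalues $z$ and $\bar z$.
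This proves the first statement.

It remains to maximize $|1-z|$ over $\mathcal{B}_n$, where $n=T+1$. For $n=2$ the
maximum is $1$. For $n\geq3$ it is attained on the curve \eqref{eq:boundary}, where
$|1-z|^2=1+2r_n\cos x+r_n^2$. This is an even function of $x$. Since
$r_n'=r_n\tan(x/n)$ and $r_n\leq1$, its derivative on $[0,\uppi)$ is
\[
2r_n\big\{(\cos x+r_n)\tan(x/n)-\sin x\big\}
\leq2r_n\big\{(\cos x+1)\tan(x/2)-\sin x\big\}=0.
\]
The maximum of $|1-z|$ is therefore $1+r_n(0)=\rho_T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:angles}]
Let $g\in V_T$ be real and nonzero, with $Y_t$ as in \eqref{eq:Y}. For
$t\in[1:T-1]$,
\[
|Y_{t+1}-Y_t|=|(I-\Pi_t)E_tY_{t+1}|\leq\sin\vartheta_t\,|Y_{t+1}|.
\]
Since $Y_t=J_tY_{t+1}$, the angle between these vectors is at most $\vartheta_t$,
and $|Y_t|\geq\cos\vartheta_t|Y_{t+1}|$. In the same way, $J_0g$ makes an angle of at
most $\vartheta_0$ with $g$, and $|J_0g|\geq\cos\vartheta_0|g|$. The triangle
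inequality for angles gives
\[
\langle g,Ag\rangle=\langle J_0g,Y_1\rangle\geq\cos\vartheta\,|J_0g|\,|Y_1|\geq a|g|^2.
\]
By \eqref{eq:product}, $\|A\|\leq1$. Hence
$\|I-\gamma A\|^2\leq1-2\gamma a+\gamma^2<1$ for $\gamma\in(0,a]$.

Let $f'$ be the iterate that follows $f$. By \eqref{eq:derivatives} and smoothness,
\[
f'-f=\gamma\big(R+O(|f|)\big)\mathcal{G}(f),\qquad
\mathcal{G}(f')=\big(I-\gamma A+O(|f|)\big)\mathcal{G}(f).
\]
So there are $\delta,C>0$ and $\kappa<1$ such that $|f|\leq\delta$ implies
\[
|\mathcal{G}(f')|\leq\kappa|\mathcal{G}(f)|,\qquad
|f'-f|\leq C|\mathcal{G}(f)|\leq C^2|f|.
\]
Suppose that $\{1+C^2/(1-\kappa)\}|f^{(0)}|\leq\delta$. By induction, all iterates
satisfy $|f^{(i)}|\leq\delta$ and $|f^{(i+1)}-f^{(i)}|\leq C^2\kappa^i|f^{(0)}|$. They
converge to a zero of $\mathcal{G}$, which is a fixed point. This proves (i).

Let $T=1$. The kernel $P_1$ has a positive density, so a nonconstant function of
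$X_1$ is not a function of $X_0$. As $V_1$ is finite-dimensional,
$\vartheta_0<\uppi/2$. The operator $A=\Pi_1J_0|_{V_1}$ is symmetric with spectrum in
$[a,1]$, so $\|I-\gamma A\|<1$ for all $\gamma\in(0,1]$. Finally,
$D\mathcal{G}(0)=-A$ is invertible, so $0$ is an isolated zero of $\mathcal{G}$. This
proves (ii).

For the converse, let $v_0,\dots,v_T$ be unit vectors in $\R^2$. Give $v_T$ the polar
angle $0$, give $v_0$ the angle $-\bar\vartheta_0$, and give $v_t$ the angle
$\bar\vartheta_t+\dots+\bar\vartheta_{T-1}$ for $t\in[1:T-1]$. In \eqref{eq:family},
take $U_t=\R v_t$, $W=v_0v_0^\top$ and $\theta=0$. Then $\vartheta_t=\bar\vartheta_t$
for $t\geq1$, and $\sin\vartheta_0=|K_1\cdots K_Tv_T|=c^T\sin\bar\vartheta_0$. By
\eqref{eq:limit}, the scalar $A$ tends to
$\cos(\sum_t\bar\vartheta_t)\prod_t\cos\bar\vartheta_t<0$.
\end{proof}

\section{Linear quadratic Gaussian}\label{app:lqg}
\begin{proof}[Proof of Proposition \ref{prop:diverge}]
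Let $\alpha=\uppi/(T+1)$ and $v_t=(\cos t\alpha,\sin t\alpha,0)^\top$ for $t\in[0:T]$.
In \eqref{eq:family}, take
\[
U_t=\spn\{v_t,e_3\},\qquad w=v_0\cos\beta+e_3\sin\beta,\qquad
W=ww^\top,\qquad\theta=\delta e_3.
\]
The problem is realizable. The limit $B_\ast=W\Pi_1\cdots\Pi_T$ in \eqref{eq:limit}
has range contained in $\R w$. Since $v_t^\top v_{t+1}=\cos\alpha$ and
$v_T^\top v_0=-\cos\alpha$, we have $B_\ast w=z_\ast w$, where
\[
z_\ast=w^\top\Pi_1\cdots\Pi_Tw=\sin^2\beta-\cos^2\beta\,\cos^{T+1}\alpha.
\]
Fix $\beta>0$ small enough that $z_\ast<1-\rho$. Then $z_\ast$ is a simple eigenvalue,
so its left eigenvector is not orthogonal to $w$. Also
$\mu/\delta=B_{\mathrm{ex}}e_3\to w\sin\beta$ as $c\uparrow1$.

Simple eigenvalues and their eigenvectors depend continuously on the matrix, and a
simple real eigenvalue stays real under small real perturbations. Thus, for $c$
close to $1$, $B$ has a simple real eigenvalue $z<1-\rho$ whose unit left
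eigenvector $\ell$ satisfies $\ell^\top\mu\neq0$. By \eqref{eq:B},
\[
|r^{(i)}|\geq|\ell^\top r^{(i)}|=|\ell^\top\mu|\prod_{j<i}(1-\gamma_jz),
\]
which proves (ii). Moreover $|(I-B_{\mathrm{ex}})\mu|/|\mu|\to|(I-W)w|=0$, which
proves (i) for $c$ close to $1$. Neither requirement on $c$ involves $\delta$. We
fix $c$, and then choose $\delta>0$ so that
$\KL(\Sb|\Q)=\theta^\top\mu/2\leq\varepsilon$.

For (iii), the responses are still linear functions. An iteration therefore has the
form \eqref{eq:B} with a random matrix $\hat B$, obtained by replacing $\Pi_t$ with
\[
\hat\Pi_t=Z_t(Z_t^\top S_tZ_t)^{-1}Z_t^\top S_t.
\]
Here the columns of $Z_t$ form an orthonormal basis of $U_t$, and $S_t$ is the
sample covariance matrix at time $t$. The policy only translates the trajectories,
so the matrices $\hat B$ of successive iterations are independent and identically
distributed.

The matrix $\hat\Pi_t-\Pi_t$ vanishes on $U_t$. Applied to a unit normal of $U_t$, it
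gives the two slopes in the regression of a standard normal variable on two others,
all three being independent. Each slope has the law of a standard normal variable
divided by the square root of an independent $\chi^2_{N-2}$ variable. Hence
$\hat\Pi_t\to\Pi_t$ in every $L^p$, $p<\infty$, as $N\to\infty$. By H\"older's
inequality, $\hat B$ is integrable for large $N$ and $\E\hat B\to B$. Now
$\E r^{(i+1)}=(I-\gamma_i\E\hat B)\E r^{(i)}$, and the eigenvalue argument above
applies to $\E\hat B$ for all large $N$. We conclude with
$\E|r^{(i)}|^2\geq|\E r^{(i)}|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frozen}]
Let
\[
D=\begin{pmatrix}5&-11&2\\-11&38&-6\\2&-6&1\end{pmatrix},\qquad
O=\begin{pmatrix}1/2&1/2&0\\1/2&1/2&0\\0&0&1\end{pmatrix}.
\]
The leading principal minors of $D$ are $5$, $69$ and $1$, and its trace is $44$. Its
eigenvalues therefore lie in $(0,44)$. The matrix $O$ is an orthogonal projection.
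Take
\[
K_1=(I-D/44)^{1/2},\quad K_2=\sqrt{44/45}\;O,\quad
U_1=\spn\{e_1,e_3\},\quad U_2=\R^3,\quad\theta=\delta e_3.
\]
Since $K_2\theta\in U_1$, the problem is realizable and
$\mu=B_{\mathrm{ex}}\theta=B\theta$. For $v$ in the range of $O$, \eqref{eq:B} reads
$Bv=(v+OD\Pi_1v)/45$. Put $u=(-1,-1,1)^\top$, which lies in that range. Then
\[
ODe_3=(-2,-2,1)^\top,\qquad OD\Pi_1u=O(-3,5,-1)^\top=-u.
\]
Hence $\mu=2\delta u/45$ and $B\mu=0$.

The update depends on the policy only through $r$. When $r=\mu$, it is nonzero and
changes $m_T$ by $B\mu=0$. As $m_T$ is linear in $\log\psi$, induction shows that every
span method has $r^{(i)}=\mu$ for all $i$. The terminal regression is exact because
$U_2=\R^3$. Finally,
\[
\KL(\Sb|\Q)=\frac{\theta^\top\mu}{2}=\frac{\delta^2}{45},\qquad
\frac{|\mu|^2}{2}=\frac{2}{15}\cdot\frac{\delta^2}{45},
\]
and $\delta>0$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:collapse}]
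By a common rescaling we may assume that $h=1$. We will choose $\eta\in(0,1/2]$
small, then $k\geq2/\eta$ large, and then $\omega\geq k$ large.

\emph{Step 1: the model.} For $y\in\R^3$, use the orthonormal coordinates $a=y_1$,
$b=(y_2+y_3)/\sqrt2$ and $u=(y_2-y_3)/\sqrt2$. In these coordinates, let
\[
G=\begin{pmatrix}k&k^2&0\\k^2&\dfrac{k^2}{\eta}-1+\dfrac{k^4}{1+k}&0\\0&0&\omega\end{pmatrix},
\qquad S=I+G.
\]
The upper $2\times2$ block of $G$ has determinant $k^3/\eta-k-k^4/(1+k)>0$, so $G$ is
positive definite. With $\kappa_\star=k^2/(1+k)$,
\begin{equation}\label{eq:precision}
y^\top S^{-1}y=\frac{a^2}{1+k}+\frac{\eta}{k^2}(b-\kappa_\star a)^2+\frac{u^2}{1+\omega}.
\end{equation}
Since $1+\kappa_\star^2\leq k^2$, we have $\tr S^{-1}\leq1/k+\eta+1/\omega\leq2\eta$.

Let $Z\sim\Nor(0,G)$ be the initial state and $\Nor(0,S)$ the target. For a positive
diagonal matrix $D$, consider the kernel $Y|Z\sim\Nor(D^{-1}Z,D^{-1})$. Its density
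is proportional to $\exp(-y^\top Dy/2+y^\top z)$, so a policy
$\exp(-\sum_j\delta_jy_j^2/2)$ adds $\diag(\delta_1,\delta_2,\delta_3)$ to $D$. The
covariance of $Y$ is
\[
C=D^{-1}+D^{-1}GD^{-1}.
\]
As reference kernel, take $D_0=\diag(1+\xi_0,1,1)$ with $\xi_0=4/(\eta k)$. Since
$D=I$ gives $C=S$, the optimal policy is $\exp(\xi_0y_1^2/2)$, and the problem is
realizable. Moreover,
\begin{equation}\label{eq:smallKL}
\KL(\Sb|\Q)=\frac12\Big\{\xi_0-\log(1+\xi_0)+\frac{k\xi_0^2}{1+\xi_0}\Big\}
\leq k\xi_0^2=\frac{16}{\eta^2k}.
\end{equation}

\emph{Step 2: Langevin form.} Put $\Sigma=D_0^{1/2}SD_0^{1/2}$ and
$K=I-\Sigma^{-1}/2$. Then $\|\Sigma^{-1}\|\leq2\eta$, so $K$ is invertible. Define
$X_1=D_0^{1/2}Y$ and $X_0=K^{-1}D_0^{-1/2}Z$. In these variables the target is
$\pi=\Nor(0,\Sigma)$ and the reference kernel is $\Nor(Kx,I)$, as required. The
change of terminal variable is diagonal, so it preserves the class
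\eqref{eq:diagonal}, the recursion, and ratios of coordinate variances.

Let $\Sigma_0$ and $\Sigma_1$ be the covariances of $X_0$ and $X_1$ under $\Q$. Since
$\Sigma_1=K\Sigma_0K+I$ and $K$ commutes with $\Sigma$,
\[
\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}
=K^{-1}\big(\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}-\Sigma^{-1}\big)K^{-1}.
\]
By \eqref{eq:smallKL} and data processing, $\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}\to I$ as
$k\to\infty$, uniformly in $\omega$. The right-hand side is thus $I+O(\eta)+o(1)$.
This proves (i) for $\eta$ small and $k$ large, uniformly in $\omega\geq k$.

\emph{Step 3: the regression.} We return to the variables $(Z,Y)$. By the symmetries
$y\mapsto-y$ and $y_2\leftrightarrow y_3$, the updates have no linear terms and
satisfy $\delta_2=\delta_3$. Thus $D=\diag(1+\xi,1+\zeta,1+\zeta)$ in both coordinate
systems, and an iteration adds $\gamma_i(\delta_1,\delta_2)$ to $(\xi,\zeta)$.

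Put $\Theta=S^{-1}-C^{-1}$. The numbers $\delta_1,\delta_2$ are the coefficients in the
regression of $y^\top\Theta y$ on $a^2$ and $b^2+u^2$ under $\Nor(0,C)$. Two quadratic
forms with symmetric matrices $F,F'$ have covariance $2\tr(FCF'C)$, so the normal
equations are
\begin{align*}
C_{aa}^2\,\delta_1+C_{ab}^2\,\delta_2&=(C\Theta C)_{aa},\\
C_{ab}^2\,\delta_1+(C_{bb}^2+C_{uu}^2)\,\delta_2&=(C\Theta C)_{bb}+C_{uu}^2\Theta_{uu}.
\end{align*}
Fix $\eta$ and $k$, and let $\omega\to\infty$. The following estimates are uniform over
$\xi\in[0,2k^2]$ and $|\zeta|\leq\omega^{-1/2}$. For given $(\xi,\zeta)$, only
$C_{uu}=(1+\zeta+\omega)/(1+\zeta)^2$ and $\Theta_{uu}=1/(1+\omega)-1/C_{uu}$ depend on
$\omega$. The other entries are bounded, and $C_{aa}$ is bounded away from zero.
Eliminating $\delta_1$ gives
\[
\delta_2=\frac{C_{uu}^2\Theta_{uu}+O(1)}{C_{uu}^2+O(1)}
=-\frac{\zeta(2+\zeta)}{\omega}+O(\omega^{-2}).
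\]
For $\omega$ large and every $\gamma\in(0,1]$, it follows that
\begin{equation}\label{eq:zeta}
|\zeta+\gamma\delta_2|\leq\omega^{-1/2}(1-\gamma/\omega)+\gamma\,O(\omega^{-2})
\leq\omega^{-1/2}.
\end{equation}

The first normal equation gives $\delta_1=(C\Theta C)_{aa}/C_{aa}^2+o(1)$, where the
main term may be evaluated at $\zeta=0$. There, $C_{aa}=(1+\xi+k)/(1+\xi)^2$ and
$C_{ab}=k^2/(1+\xi)$. Define
\[
x(\xi)=\frac{\kappa_\star\xi}{1+k+\xi},\qquad\Psi(\xi)=x(\xi)+\eta\,x(\xi)^2.
\]
Direct calculation gives $C_{ab}/C_{aa}-\kappa_\star=kx(\xi)$ and
$1/(1+k)-1/C_{aa}=x(\xi)-\xi$. By \eqref{eq:precision},
\[
\frac{(C\Theta C)_{aa}}{C_{aa}^2}
=\frac1{1+k}+\frac{\eta}{k^2}\Big(\frac{C_{ab}}{C_{aa}}-\kappa_\star\Big)^2-\frac1{C_{aa}}
=\Psi(\xi)-\xi.
\]
We have shown that
\begin{equation}\label{eq:xi}
\xi+\delta_1=\Psi(\xi)+o(1).
\end{equation}

\emph{Step 4: the scalar recursion.} The function $\Psi$ is increasing on
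$[0,\infty)$ and bounded by $k+\eta k^2\leq k^2$. Since
$\xi=(1+k)x/(\kappa_\star-x)$, for $\xi>0$ the inequality $\Psi(\xi)>\xi$ is equivalent
to
\[
p(x):=(1+\eta x)(\kappa_\star-x)-(1+k)>0,\qquad x=x(\xi).
\]
Let $\xi_1=\eta k^2/2$. As $k\to\infty$ with $\eta$ fixed, we have
$\kappa_\star=k-1+o(1)$ and $x(\xi_0)\sim4/(\eta k)$, so $p(x(\xi_0))\to2$. Also
$\kappa_\star-x(\xi_1)=k^2/(1+k+\xi_1)\to2/\eta$, so $p(x(\xi_1))\sim k$. The function
$p$ is concave. For each large $k$ there is therefore $\nu\in(0,1)$ such that
$\Psi(\xi)\geq\xi+2\nu$ on $[\xi_0,\xi_1]$.

Choose $\omega$ so large that \eqref{eq:zeta} holds and the error in \eqref{eq:xi} is
at most $\nu$. Then $\xi+\delta_1\leq2k^2$, and
\[
\xi+\delta_1\geq\xi+\nu\quad\text{on }[\xi_0,\xi_1],\qquad
\xi+\delta_1\geq\Psi(\xi_1)-\nu\geq\xi_1\quad\text{on }[\xi_1,2k^2].
\]
A damped step is a convex combination of $\xi$ and $\xi+\delta_1$. Hence the iterates,
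which start at $(\xi_0,0)$, stay in $[\xi_0,2k^2]\times[-\omega^{-1/2},\omega^{-1/2}]$,
and all kernels are well defined. If $\sum_i\gamma_i=\infty$, then $\xi$ reaches
$[\xi_1,2k^2]$ after finitely many iterations and remains there. From then on,
\[
\frac{C_{aa}}{S_{aa}}\leq\frac1{1+k}\Big(\frac1{\xi_1}+\frac{k}{\xi_1^2}\Big),
\]
which tends to $0$ as $k\to\infty$. With $v=S_{aa}/C_{aa}$, projection onto the first
coordinate gives $\KL(\pi|q_1^{(i)})\geq(v-1-\log v)/2$. Both parts of (ii) follow if
$k$ was chosen large enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:annealing}]
\emph{Step 1: the limiting operator.} The reference chain is a deterministic
translate of the stationary Ornstein--Uhlenbeck chain with covariance $\Sigma$. After
whitening, Section \ref{sec:translations} shows that $\log\psi_t^\star$ is linear and
that $\Sb$ is another such translate. The problem is thus realizable. The class
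\eqref{eq:diagonal} is invariant under translations, so we may compute $A$ with
$\mu=0$. By parity, we may restrict it to diagonal quadratic forms.

Identify quadratic forms with symmetric matrices. Up to a factor $2$, the inner
product is $\langle F,F'\rangle=\tr(F\Sigma F'\Sigma)$. The kernel acts as $P=e^{-hH}$,
where $HF=(\Sigma^{-1}F+F\Sigma^{-1})/2$ is self-adjoint and positive definite. Let
$\Pi$ be the orthogonal projection onto diagonal matrices, and let $\bar H$ be the
restriction of $\Pi H$ to them. By reversibility,
$\E_\Sb[\Delta_tf|X_T]=P^{T-t}(I-P^2)f$, so that
\[
A=\sum_{j=0}^{T-1}\Pi P^j(I-P^2)(\Pi P)^j.
\]
We have $\|P\|\leq e^{-ch}$ for some $c>0$, and $\|I-P^2\|=O(h)$. On diagonal matrices,
$\Pi P=I-h\bar H+O(h^2)$. By dominated convergence, as $h\to0$ and $hT\to\infty$,
\[
A\to A_\infty=2\int_0^\infty\Pi He^{-sH}e^{-s\bar H}\,\mathrm{d}s.
\]
In particular, $\bar Hv=\kappa v$ implies $A_\infty v=2\Pi H(H+\kappa)^{-1}v$.

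\emph{Step 2: reduction to two dimensions.} Let $n=2^m$, and let
$\chi_1,\dots,\chi_n\in\R^n$ be the normalized characters of the group
$\mathbb{Z}_2^m$. Given positive definite $2\times2$ matrices $S_1,\dots,S_n$, put
\[
\Sigma=\sum_{j=1}^nS_j\otimes\chi_j\chi_j^\top\qquad\text{on }\R^2\otimes\R^n.
\]
Translations in the group permute the coordinates and preserve $\Sigma$. They
therefore commute with $H$ and $\Pi$. The diagonal matrices that they fix form the
space $V^\circ=\{\diag(v)\otimes I:v\in\R^2\}$, which is thus invariant under $\bar H$,
$A$ and $A_\infty$. On $V^\circ\cong\R^2$, consider the bilinear forms
\[
\Gamma=\langle\cdot,\cdot\rangle,\qquad
\mathcal{D}=\langle\cdot,H\,\cdot\rangle,\qquad
\Omega(\kappa)=\langle\cdot,H(H+\kappa)^{-1}\,\cdot\rangle,\quad\kappa>0.
\]
In the basis of characters, $\Sigma$ and $\diag(v)\otimes I$ are block diagonal. The
triple $(\Gamma,\mathcal{D},\Omega)$ is therefore the sum of the triples defined in the
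same way by the blocks $S_j$.

Call a triple \emph{unstable} if $\Gamma$ and $\mathcal{D}$ are positive definite, the
equation $\mathcal{D}v=\kappa\Gamma v$ has distinct eigenvalues $\kappa_1,\kappa_2$ with
eigenvectors $v_1,v_2$, and
\[
\det\big[v_i^\top\Omega(\kappa_j)v_j\big]_{i,j=1}^2<0.
\]
The sign does not depend on the normalization of $v_1,v_2$. When they are
$\Gamma$-orthonormal, the displayed matrix represents $A_\infty/2$ on $V^\circ$. An
unstable triple thus gives $\det A|_{V^\circ}<0$ for all small $h$ and large $hT$, and
hence a negative eigenvalue.

Being unstable is invariant under positive scaling. It is also an open condition, when
the continuous functions $\Omega$ are compared locally uniformly on $(0,\infty)$. Blocks
can be repeated in any dyadic proportions. It therefore suffices to find an unstable
triple in the closed convex cone generated by the triples of single blocks.

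\emph{Step 3: an unstable triple.} Let a block $S$ have eigenvalues $s_1,s_2$ and
orthonormal eigenvectors $o_1,o_2$. For any function $\varphi$ and $F=\diag(v)$,
\[
\langle F,\varphi(H)F\rangle=\sum_{k,l=1}^2s_ks_l\,
\varphi\Big(\frac1{2s_k}+\frac1{2s_l}\Big)\big(o_k^\top Fo_l\big)^2.
\]
Also $\mathcal{D}=\diag(S_{11},S_{22})$, directly from the definition of $H$. Take
$s_1=1/\lambda$, let $s_2\to0$, and multiply the triple by $\lambda$. If $p$ is the
vector of squared entries of $o_1$, the limit is
\[
\mathcal{T}(p,\lambda)=\Big(\frac{pp^\top}{\lambda},\ \diag(p),\
\kappa\mapsto\frac{pp^\top}{\lambda+\kappa}\Big).
\]
So the cone contains $\mathcal{T}(p,\lambda)$ for every probability vector $p\in\R^2$ and
every $\lambda>0$. It also contains the limits
\[
\lim_{\lambda\to0}\lambda\,\mathcal{T}(e_i,\lambda)=(e_ie_i^\top,0,0),\qquad
\lim_{\lambda\to\infty}\mathcal{T}(e_i,\lambda)=(0,e_ie_i^\top,0).
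\]
For every $\sigma>0$, it therefore contains
\[
\big(\sigma I,\ \sigma\diag(9,1),\ 0\big)
+\mathcal{T}\big((\tfrac23,\tfrac13)^\top,1\big)
+\mathcal{T}\big((\tfrac12,\tfrac12)^\top,9\big).
\]
The function $\Omega$ of this triple does not depend on $\sigma$. As $\sigma\to\infty$,
we have $(\kappa_1,\kappa_2)\to(9,1)$, and we may take $v_i\to e_i$. Hence
\[
\big[v_i^\top\Omega(\kappa_j)v_j\big]\to
\begin{pmatrix}\Omega(9)_{11}&\Omega(1)_{12}\\\Omega(9)_{21}&\Omega(1)_{22}\end{pmatrix}
=\frac1{360}\begin{pmatrix}21&49\\13&29\end{pmatrix}.
\]
Since $21\cdot29-49\cdot13=-28$, the triple is unstable for large $\sigma$.
\end{proof}

\end{document}
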